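\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\epsilon}{\varepsilon}

\title{Forgetful Simulation for Gaussian\\ Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smith and Thakurta proved fully adaptive composition for Gaussian differential
privacy (GDP) with a simulator that turns one Gaussian sample into the answers
to all of an analyst's queries. Each simulated answer depends on every earlier
privacy budget. We determine how much of this history is needed. If each of $T$
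answers may depend only on the last $w$ budgets, then lossless simulation is
possible exactly when $w\ge T/2$. For total budget $1$, the best GDP parameter
of the sample is $\Theta((T/w)^{1/4})$, whereas jointly Gaussian simulators need
$\Theta((T/w)^{1/2})$. These bounds come from a general characterization of
memoryless simulation by a low-degree likelihood ratio. As an application, if an
analyst can query $N$ mechanisms in quantum superposition, then the GDP filter
with budget $1$ guarantees $O(N^{1/4})$-GDP, and the exponent is optimal.
\end{abstract}

Fix two neighboring data sets and name them by a bit $b\in\{0,1\}$. A mechanism
is $\mu$-GDP on this pair~\cite{DRS} if its output can be produced from a sample
$W_0\sim\calN(b\mu,1)$ by a randomized map that is not told $b$. We call such a
map a \emph{simulator} and call $\mu$ its \emph{strength}. Write $\E_b$ for
expectation on input $b$, and $\Phi,\varphi$ for the standard normal
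distribution function and density. By Blackwell's theorem (see~\cite{DRS}), a
simulator of strength $\mu$ exists if and only if every $[0,1]$-valued function
$\psi$ of the output satisfies
\begin{equation}\label{eq:roc}
\E_1\psi\le\Phi\big(\Phi^{-1}(\E_0\psi)+\mu\big).
\end{equation}
Squared strengths add when mechanisms are run independently~\cite{DRS}.

A fully adaptive analyst~\cite{RRUV} names a budget $\mu_i\ge0$ in each of $T$
rounds, after seeing the earlier answers, and gets back $b\mu_i+Z_i$ with fresh
noise $Z_i\sim\calN(0,1)$. Any other $\mu_i$-GDP query is a postprocessing of
this answer. We consider analysts that always obey the \emph{filter}
$\sum_i\mu_i^2\le B$, where $B>0$ is fixed. Smith and Thakurta~\cite{ST} gave an
online simulator of strength $\sqrt B$ for this interaction, which proves that
it is $\sqrt B$-GDP.

Their simulator computes its $i$th answer from the $i$th row of a Cholesky
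factor, and this row involves all of $\mu_1,\dots,\mu_i$. The mechanism being
simulated has no such dependence: its $i$th answer involves only $\mu_i$. Nor is
any history needed when the budgets are known in advance, since all the answers
can then be prepared at the start. Does the simulator have to remember the past,
and what does it cost to forget?

A \emph{simulator with window $w$} first computes a read-only tape $\omega$, of
any size, from $W_0$ and its own coins. It then answers round $i$ with
\[
W_i=f_i(\omega,\mu_{i-w+1},\dots,\mu_i),
\]
where $f_i$ is measurable and indices below $1$ are omitted. For both values of
$b$ and every analyst, the transcript must have exactly the law of the real one.
The simulator of~\cite{ST} has window $T$. Window $1$ describes $T$ servers that
share a tape but never communicate. Let $\mu_*$ be the infimum of the strengths
of simulators with window $w$.

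\begin{thm}\label{thm:window}
Let $n=\lceil T/w\rceil$.
\begin{enumerate}[(a)]
\item We have $\mu_*^2=B$ if $n\le2$, and $\mu_*^2>B$ if $n\ge3$.
\item If $n\ge2$, then $\log(1+nB/2)\le\mu_*^2\le nB/2$.
\item If $nB\ge1$, then $\mu_*^2=\Theta\big(B+\sqrt{nB}\big)$, with absolute
constants.
\end{enumerate}
\end{thm}

Running a separate copy of the simulator of~\cite{ST} on each block of $w$
rounds gives $\mu_*^2\le nB$. By (b), as $nB\to0$ one can save a factor of two
on this and no more. By (c), the saving is polynomial when $nB$ is large: for
$B=1$, the strength drops from $n^{1/2}$ to $\Theta(n^{1/4})$. We will see that
a simulator whose potential answers are jointly Gaussian cannot go below $nB/2$.

Part (c) follows from a result about arbitrary lists of queries. A \emph{menu}
consists of $N$ items with parameters $\mu_1,\dots,\mu_N>0$ and costs
$c_i=\mu_i^2$. A set $S$ of items is \emph{affordable} if its cost
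$c(S)=\sum_{i\in S}c_i$ is at most $B$. A \emph{table simulator} for budget $B$
outputs $Y\in\mathbb R^N$ such that, for every affordable $S$, the entries
$(Y_i)_{i\in S}$ are independent with $Y_i\sim\calN(b\mu_i,1)$. Thus the table
looks genuine to a reader who obeys the filter, and it is $\mu$-GDP even if all
of it is revealed. Define
\[
\chi(B)=\sum_{S:\;c(S)\le B}\ \prod_{i\in S}\big(e^{c_i}-1\big).
\]

\begin{thm}\label{thm:table}
There is an absolute constant $C$ such that the following holds for every menu.
Every table simulator for budget $B$ has $\mu^2\ge\log\chi(B/2)$, and some table
simulator has $\mu^2\le C\log\chi(B)$. If every item costs at most $B/2$, then
$\log\chi(B)\le3\log\chi(B/2)$, so the two bounds match up to a constant factor.
\end{thm}

A table simulator also yields privacy against an analyst whose queries have no
definite history. Suppose that $N$ mechanisms, the $i$th of them $\mu_i$-GDP,
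are each run once, independently, giving bit strings $a_1,\dots,a_N$ of a fixed
length. A \emph{superposition analyst} is a quantum algorithm with finite
workspace that makes finitely many calls to the unitary
\[
\ket{i,y}\ket{t}\ \longmapsto\
\begin{cases}
\ket{i,y\oplus a_i}\ket{t+c_i}&\text{if }t+c_i\le B,\\
\ket{i,y}\ket{t+c_i}&\text{otherwise,}
\end{cases}
\]
and outputs the result of a measurement. The last register is a meter that
starts at $0$ and that the analyst cannot touch, so the filter holds on every
branch.

\begin{thm}\label{thm:quantum}
The output of every superposition analyst is $\mu$-GDP with
$\mu^2\le C\log\chi(2B)=O(B+\sqrt{NB})$. For $B=1$ and every $N\ge36$, there are
mechanisms and an analyst whose output is $\mu$-GDP only if
$\mu^2=\Omega(\sqrt N/\log N)$.
\end{thm}

The GDP filter was obtained independently of~\cite{ST} by Koskela et
al.~\cite{KTH}. Later work characterizes the query families for which exact
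accounting gives a valid filter~\cite{Reg,Tran} and extends filters to
concurrent sessions~\cite{Haney}. The concurrent composition theorems
of~\cite{Lyu,VZ} do simulate each session separately, but each session has a
budget fixed in advance; here that gives the bound $nB$. To our knowledge, the
cost of restricting the simulator's view has not been studied, and nothing
better than $B\le\mu_*^2\le nB$ was known.

Several of our tools come from elsewhere. Asking for one table with prescribed
marginals is the hidden-variable problem in the form given by Fine~\cite{Fine}.
The quantity $\chi$ is a weighted version of the squared norm of the low-degree
likelihood ratio~\cite{KWB}, and our lower bound is a moment argument of the
kind used for $k$-wise independence~\cite{BGP}. Correcting the low-order
marginals of a distribution goes back to~\cite{AGM}, and doing so by duality and
hypercontractivity is an idea of O'Donnell and Zhao~\cite{OZ}. Those papers
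control total variation distance, while GDP requires control of the likelihood
ratio at every scale. For this we use the standard decomposition of a symmetric
mechanism into randomized responses, which also appears in~\cite{Reg}.

\paragraph{Warm-up: Reading a Brownian Path from Both Ends.}
We first prove $\mu_*^2\le nB/2$ for $n\ge2$. As in noise
reduction~\cite{WWRR}, we represent budget as Brownian time. Let $\mu^2=nB/2$,
and let $U$ be a Brownian bridge on $[0,\mu^2]$, independent of $W_0$. Then
$X(t)=tW_0/\mu+U(t)$ is a Brownian motion with drift $b$. Write it on the tape.

Cut $[0,\mu^2]$ into $n$ segments of length $B/2$, numbered cyclically, and cut
the rounds into $n$ blocks of at most $w$ consecutive rounds. The \emph{track}
of block $j$ runs through segment $j$ from left to right, and then through
segment $j+1$ from right to left. A query $\mu_i>0$ consumes the next $\mu_i^2$
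units of its block's track. Its answer is the sum of the forward increments of
$X$ over the consumed intervals, divided by $\mu_i$. A query $\mu_i=0$ gets an
independent standard Gaussian stored on the tape. The position on the track
depends only on the earlier budgets in the block, so the window is at most $w$.

Let $t_j$ be the sum of $\mu_i^2$ over block $j$. Segment $j+1$ loses length
$\min\{t_{j+1},B/2\}$ from the left and $(t_j-B/2)_+$ from the right. These
parts do not overlap, because $t_j+t_{j+1}\le B$. Each query therefore consumes
unused intervals that are determined by the past. By induction, given the past,
the unused intervals carry independent Brownian increments with drift $b$. So
the next answer has conditional law $\calN(b\mu_i,1)$, as required.

\paragraph{A Lower Bound for Tables.}
Let $L=e^{\mu W_0-\mu^2/2}$ be the likelihood ratio of the sample. For any
function $f$ of a simulator's output, Cauchy--Schwarz gives
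\begin{equation}\label{eq:cs}
(\E_1f)^2=(\E_0Lf)^2\le e^{\mu^2}\,\E_0f^2 .
\end{equation}
Given a table simulator, put $L_i=e^{\mu_iY_i-c_i/2}$ and
\[
f=\sum_{S:\;c(S)\le B/2}\ \prod_{i\in S}(L_i-1).
\]
Every term of $f$ and of $f^2$ involves an affordable set, so we may compute its
mean as if the entries were independent. We have $\E_0(L_i-1)=0$ and
$\E_0(L_i-1)^2=\E_1(L_i-1)=e^{c_i}-1$. Hence $\E_1f=\E_0f^2=\chi(B/2)$, and
\eqref{eq:cs} gives $\mu^2\ge\log\chi(B/2)$.

Now suppose that every item costs at most $B/2$. Partition each affordable set
into as few parts of cost at most $B/2$ as possible. Any two parts together cost
more than $B/2$, so there are at most three. Thus $\chi(B)\le\chi(B/2)^3$. This
proves Theorem~\ref{thm:table} except for the upper bound.

\paragraph{Building the Table.}
The idea is to mix a small multiple of the table distribution for the wrong bit
into the distribution for the right one, and then to subtract a signed measure
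that cancels the change on every affordable set. We first do this for randomized
responses.

\begin{claim}\label{cl:bits}
Suppose that affordable sets have at most $k$ items. Let
$\epsilon_1,\dots,\epsilon_N\ge0$. For $s=\pm1$, let $P_s$ be the product
distribution on $\{\pm1\}^N$ in which $x_i$ has mean $s\tanh(\epsilon_i/2)$. Put
\[
d_i=4\sinh^2(\epsilon_i/2),\qquad
D=\sum_{S\ \mathrm{affordable}}\ \prod_{i\in S}d_i,\qquad K=4^kD .
\]
There are distributions $Q_{+1},Q_{-1}$ such that, for both $s$, the marginals
of $Q_s$ and $P_s$ agree on every affordable set, and $Q_s\le3K\,Q_{-s}$
pointwise.
\end{claim}

\begin{proof}
Fix $s$ and take all norms with respect to $P_s$. Let $u_i$ be $x_i$
standardized to have mean $0$ and variance $1$ under $P_s$. Direct computation
gives
\[
(\E_{P_{-s}}u_i)^2=d_i,\qquad \E_{P_s}u_i^4=1+d_i .
\]
The products $u_S=\prod_{i\in S}u_i$ are orthonormal. Let $\calV$ be the span of
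those with $S$ affordable. Subsets of affordable sets are affordable, so $\calV$
contains every function of an affordable set of coordinates. For
$f=\sum_S\hat f_Su_S\in\calV$, Cauchy--Schwarz gives
\begin{equation}\label{eq:l2}
|\E_{P_{-s}}f|\le\sqrt D\,\|f\|_2 .
\end{equation}

We compare $\|f\|_2$ with $\|f\|_1$ by Bonami's argument. Let
$\rho_i=\frac12(1+d_i)^{-1/4}$. For real $\alpha,\beta$, put
$v=\rho_i\beta u_i$. Since $\E v=0$ and $4\alpha v^3\le2\alpha^2v^2+2v^4$,
\[
\E(\alpha+v)^4\le\alpha^4+8\alpha^2\,\E v^2+3\,\E v^4\le(\alpha^2+\beta^2)^2 .
\]
If $g$ and $h$ do not depend on $x_i$, it follows that
\[
\|g+\rho_iu_ih\|_4^2\le\|g^2+h^2\|_2\le\|g\|_4^2+\|h\|_4^2 .
\]
Induction on the coordinates now gives
\[
\|f\|_4^2\le\sum_S\hat f_S^2\prod_{i\in S}\rho_i^{-2}\le4^k\sqrt D\,\|f\|_2^2 .
\]
The last step uses $\prod_{i\in S}(1+d_i)\le D$ for affordable $S$, which is
seen by expanding the product. H\"older's inequality
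$\|f\|_2^3\le\|f\|_1\|f\|_4^2$ then yields $\|f\|_2\le4^k\sqrt D\,\|f\|_1$.
Together with \eqref{eq:l2}, this shows that $|\E_{P_{-s}}f|\le K\|f\|_1$ on
$\calV$.

By the Hahn--Banach theorem there is a function $g_s$ with $|g_s|\le K$ and
$\E_{P_s}g_sf=\E_{P_{-s}}f$ for all $f\in\calV$. Define
\[
Q_s=P_s+\frac1{2K}\big(P_{-s}-g_sP_s\big).
\]
The added term integrates every $f\in\calV$ to zero. So $Q_s$ has total mass $1$
and the required marginals. Since $K\ge1$ and $|g_s|\le K$,
\[
\frac1{2K}(P_{+1}+P_{-1})\le Q_s\le\frac32(P_{+1}+P_{-1}).
\]
These bounds hold for both $s$. They show that $Q_s\ge0$ and
$Q_s\le3K\,Q_{-s}$.
\end{proof}

For definiteness, take the admissible $g_s$ of least Euclidean norm. It is a
semialgebraic function of $(e^{\epsilon_i})_i$, so $Q_s$ depends measurably on
the parameters. We now apply the claim to the signs of the Gaussian answers,
conditionally on their magnitudes.

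\begin{claim}\label{cl:gauss}
If affordable sets have at most $k$ items, there is a table simulator with
$\mu^2=O(1+k+B+\log\chi(B))$.
\end{claim}

\begin{proof}
Let $s=2b-1$. A genuine entry has the form $\mu_i/2+X_i$, with independent
$X_i\sim\calN(s\mu_i/2,1)$. The law of $R=(|X_i|)_i$ does not depend on $b$.
Given $R$, the signs of the $X_i$ have law $P_s$ with $\epsilon_i=\mu_iR_i$.
Consider the following mechanism.
\begin{enumerate}
\item Sample $R$.
\item Sample $x$ from the distribution $Q_s$ of Claim~\ref{cl:bits} for
$\epsilon_i=\mu_iR_i$.
\item Output $Y_i=\mu_i/2+x_iR_i$ for $i=1,\dots,N$.
\end{enumerate}
Its output has the right marginals on affordable sets. It remains to show that
it is $\mu$-GDP for a suitable $\mu$.

Given $R$, the likelihood ratio is at most $3\cdot4^kD$ in either direction.
View $D$ as a smooth function of $X$, through $d_i=4\sinh^2(\mu_iX_i/2)$. Since
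$\E d_i=e^{c_i}-1$, we have $\E D=\chi(B)$, and so $\E\log D\le\log\chi(B)$.

Next we show that $\log D$ is $2\sqrt B$-Lipschitz. Draw an affordable set $S$
with probability $D^{-1}\prod_{i\in S}d_i$, and let $q_i$ be the probability
that $i\in S$. Then $\sum_iq_ic_i\le B$. Deleting $i$ from a set leaves it
affordable, so $q_i\le d_i(1-q_i)$, that is, $q_i\le d_i/(1+d_i)$. Wherever all
$X_i$ are nonzero,
\[
\|\nabla\log D\|^2=\sum_iq_i^2c_i\coth^2(\mu_iX_i/2)
=\sum_iq_i^2c_i\,\frac{d_i+4}{d_i}\le4\sum_iq_ic_i\le4B ,
\]
and the bound extends by continuity. A $\sigma$-Lipschitz function of a Gaussian
vector with identity covariance exceeds its mean by $\sigma y$ with probability
at most $e^{-y^2/2}$~\cite[Theorem 5.6]{BLM}. Set $\sigma=2\sqrt B$ and
$a=\log(3\cdot4^k\chi(B))$. We conclude that, for both $b$, all $y\ge0$ and
every $[0,1]$-valued $\psi$,
\begin{equation}\label{eq:tail}
\E_{1-b}\psi\le e^{a+\sigma y}\,\E_b\psi+e^{-y^2/2}.
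\end{equation}

Take $\mu=\max\{16\sigma,\,4\sqrt{a+2}\}$ and suppose that \eqref{eq:roc} fails.
Then $\E_0\psi=\Phi(z)$ and $\E_1\psi>\Phi(z+\mu)$ for some $\psi$ and $z$, and
$z$ is finite by \eqref{eq:tail}. If $z\le-\mu/2$, put $y=-z$. Otherwise put
$y=z+\mu$ and replace $\psi$ by $1-\psi$. In both cases $y\ge\mu/2$, and $\psi$
has mean at most $\Phi(-y)\le e^{-y^2/2}$ on one input and at least
$\Phi(\mu-y)$ on the other. So \eqref{eq:tail} gives
\[
\Phi(\mu-y)\le2e^{a+\sigma y-y^2/2}.
\]
On the other hand, since $4\le\mu\le2y$,
\[
\Phi(\mu-y)\ge\int_{y-\mu/2}^{y-\mu/4}\varphi(t)\,dt\ge\varphi(y-\mu/4)
\ge\frac1{\sqrt{2\pi}}\,e^{3\mu y/16-y^2/2}.
\]
As $\log(2\sqrt{2\pi})<2$, we get $3\mu y/16<a+2+\sigma y$. But
$\sigma y\le\mu y/16$ and $a+2\le\mu^2/16\le\mu y/8$, a contradiction. Thus
\eqref{eq:roc} holds, and Blackwell's theorem supplies the simulator.
\end{proof}

Affordable sets can be large when the menu has many cheap items. The last step
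is to simulate the cheapest items outright.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:table}]
Discard the items that cost more than $B$, since their entries are
unconstrained. Let $\ell=\log\chi(B)$ and $V=\sum_ic_i$. The table with fully
independent entries has a simulator with $\mu^2=V$. If $V\le B$, then $\ell=V$
and we are done. If $\ell\le1$, then $V\le\chi(B)-1\le2\ell$ and we are again
done. So assume $V>B$ and $\ell>1$. Some affordable set $S$ costs at least
$B/2$: take a single such item if there is one, and otherwise add items until
the cost first reaches $B/2$. Summing over the subsets of $S$ gives
$\chi(B)\ge e^{c(S)}$, so $B\le2\ell$.

Go through the items of cost at most $1$ in increasing order of cost. Put them
into groups, closing a group as soon as its cost reaches $2$. Stop when
$r=\lceil\ell\rceil$ groups are closed or these items run out. The set $J$ of
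items used costs at most $3r\le6\ell$.

We claim that an affordable set disjoint from $J$ has at most $2\ell$ items. If
the items ran out, then every item outside $J$ costs more than $1$, and the
claim follows from $B\le2\ell$. Otherwise, suppose that some $r$ items outside
$J$ form an affordable set. The items of $J$ are no more expensive, so every set
with at most one item from each group is affordable. These sets contribute at
least $3^r>e^\ell$ to $\chi(B)$, which is impossible.

Use independent entries on $J$ and, independently, the table of
Claim~\ref{cl:gauss} on the other items. Removing items does not increase
$\chi(B)$, so the total squared strength is $6\ell+O(1+B+\ell)=O(\ell)$.
\end{proof}

To apply the theorem we need an estimate of $\chi$. For $\theta\ge0$, bound the
indicator of $c(S)\le B$ by $e^{(1+\theta)(B-c(S))}$ and sum over all $S$. Since
$(e^c-1)e^{-c}\le c$, this gives
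\begin{equation}\label{eq:chi}
\log\chi(B)\le(1+\theta)B+\sum_ic_ie^{-\theta c_i}.
\end{equation}

\paragraph{From Tables to Windows.}
The definition of a table simulator mentions only fixed sets of entries, but it
covers adaptive readers too.

\begin{claim}\label{cl:adaptive}
Suppose that an algorithm reads entries of a table adaptively and always reads
an affordable set. Its output has the same law on a simulated table as on a
table with independent entries $\calN(b\mu_i,1)$.
\end{claim}

\begin{proof}
Fix the algorithm's coins and a measurable set $E$ of outputs. The event that it
reads exactly $S$ and outputs an element of $E$ is determined by
$(Y_i)_{i\in S}$. It therefore has the same probability for both tables. Sum
over the affordable $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
An analyst may spend everything on one query, so $\mu_*^2\ge B$. Equality holds
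for $n=1$ by~\cite{ST} and for $n=2$ by the warm-up, which also proved the upper
bound in (b).

For the upper bound in (c), divide the rounds into $n$ blocks as before and give
each block its own copy of $[0,B]$. Cut each copy at the points $B2^{-r}$ for
$1\le r\le\lceil\log_2n\rceil$. Make each piece an item whose cost is its
length, and let $Y$ be a simulated table for this menu with budget $3B$. Build a
path for each block by giving a piece of length $c$ and entry $y$ the increment
$\sqrt c\,y$, and interpolating with an independent Brownian bridge. Answer
queries as in the warm-up, with each block reading its own path from left to
right. This simulator has window $w$.

If the entries of $Y$ were independent, the paths would be independent Brownian
motions with drift $b$, and the transcript would have the right law. A block
that spends $t_j$ needs only the pieces that begin before $t_j$, whose total
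length is at most $B/n+2t_j$. Hence the transcript can be computed by adaptively
reading entries of total cost at most $3B$. By Claim~\ref{cl:adaptive}, it has
the right law for the simulated table as well.

The first pieces of the blocks cost at most $B$ in total. Within a block, the
other pieces have distinct lengths of the form $B2^{-r}$. Since
$ce^{-\theta c}\le2\int_{c/2}^ce^{-\theta t}\,dt$, they contribute at most
$2/\theta$ to the sum in \eqref{eq:chi}. With $\theta=\sqrt{n/B}$ we get
\[
\log\chi(3B)\le3(1+\theta)B+B+\frac{2n}{\theta}=4B+5\sqrt{nB}.
\]
Theorem~\ref{thm:table} now gives the upper bound in (c).

For the lower bounds, take any simulator with window $w$ and strength $\mu$, and
fix a cost $c\le B$. For $j=1,\dots,n$, let $Y_j$ be the answer it gives in
round $(j-1)w+1$ when that round has budget $\sqrt c$ and the rest of the window
has budget $0$. This is a function of the tape. If $|S|c\le B$, an analyst can
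obtain $(Y_j)_{j\in S}$ by asking for $\sqrt c$ in the corresponding rounds and
for $0$ in all others. So we have a table simulator of strength $\mu$ for $n$
items of cost $c$.

With $c=B/2$, Theorem~\ref{thm:table} gives
$e^{\mu^2}\ge1+n(e^{B/2}-1)\ge1+nB/2$, which completes (b).

For (c), we may assume $B\le n$, since otherwise $\mu^2\ge B$ suffices. Let
$k=\lfloor\sqrt{nB}\rfloor$, so that $1\le k\le n$, and take $c=B/(2k)$. Form
$k$ disjoint groups of $\lfloor n/k\rfloor$ items. A set with at most one item
from each group costs at most $B/2$. Therefore
\[
e^{\mu^2}\ge\chi(B/2)\ge\big(1+\lfloor n/k\rfloor c\big)^k
\ge\Big(1+\frac{nB}{4k^2}\Big)^k\ge(5/4)^k .
\]
Thus $\mu^2\ge\sqrt{nB}/10$, which together with $\mu^2\ge B$ completes (c).

Finally, let $n\ge3$ and $c=B/2$. Work under $b=0$, with $L$ and $L_j$ as in the
lower bound for tables. For $j=2,3$, the likelihood ratio of $(Y_1,Y_j)$ is
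$\E_0[L\mid Y_1,Y_j]=L_1L_j$. Hence $\|L-L_1L_j\|_2^2=e^{\mu^2}-e^B$, and
\[
\|L_1(L_2-L_3)\|_2^2\le4\big(e^{\mu^2}-e^B\big).
\]
The laws of $L_1$ and of $L_2-L_3$ depend only on $B$ and have no atom at zero.
So for some $\delta>0$ depending only on $B$, both variables exceed $\delta$ in
absolute value with probability at least $1/2$. It follows that
$e^{\mu^2}\ge e^B+\delta^4/8$, which completes (a).
\end{proof}

The table with $c=B/2$ also shows why the optimal simulator cannot in general be
Gaussian. Its entries are pairwise independent. If they are jointly Gaussian for
each $b$, then they are fully independent, and so $\mu^2\ge nB/2$.

\paragraph{Analysts in Superposition.}
Attacks of this kind on cryptographic protocols were studied in~\cite{DFNS}. Our
upper bound combines Theorem~\ref{thm:table} with the polynomial
method~\cite{BBCMW}, in the way that Zhandry~\cite{Zha} replaces a random oracle
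by a $2q$-wise independent one. The lower bound uses a test with small
acceptance probability, as in nondeterministic query algorithms~\cite{dW}.

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Expand the final state as a sum over the sequences of values taken by the index
register at the queries. Along each sequence the meter is determined, and the
answered queries cost at most $B$ in total. So each term depends on the $a_i$
only through a set of cost at most $B$. The probability of an output is a sum of
inner products of two such terms, each of which depends on a set of cost at most
$2B$.

Let $F_i$ be a simulator of strength $\mu_i$ for the $i$th mechanism, and let
$Y$ be a simulated table for budget $2B$. Replace each $a_i$ by $F_i(Y_i)$, with
independent coins. This preserves the joint law on every set of cost at most
$2B$, and hence the law of the analyst's output. The output is therefore
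$\mu$-GDP with $\mu^2\le C\log\chi(2B)$. Applying \eqref{eq:chi} with
$\theta=\sqrt{N/B}$ and $ce^{-\theta c}\le1/\theta$ gives
$\log\chi(2B)\le2B+3\sqrt{NB}$.

For the lower bound, let $k=\lfloor\sqrt N/6\rfloor$ and $\mu_i=1/\sqrt k$ for
all $i$. The filter allows $k$ queries, and the meter has the same value on
every branch. Let $a_i$ be the bit defined by
\[
(-1)^{a_i}=x_i=\sign\big((b-\tfrac12)\mu_i+Z_i\big).
\]
Then $\E_bx_i=(2b-1)\beta$, where $\beta=2\Phi(\mu_i/2)-1\ge1/(3\sqrt k)$. Let
$\bar x$ be the average of the $x_i$, and let
$\ket\pm=(\ket0\pm\ket1)/\sqrt2$. One query prepares the state
$N^{-1/2}\sum_i\ket{i,a_i}$. Measure the projection onto the unit vector
\[
\frac1{\sqrt N}\sum_i\ket i\otimes\frac{\beta\ket++\ket-}{\sqrt{1+\beta^2}} .
\]
This succeeds with probability $(\beta+\bar x)^2/(2+2\beta^2)$. The analyst does
this $k$ times and accepts if all trials succeed. Its acceptance probability is
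\[
p_b=(2+2\beta^2)^{-k}\,\E_b(\beta+\bar x)^{2k}.
\]
Jensen's inequality gives $\E_1(\beta+\bar x)^{2k}\ge(2\beta)^{2k}$. Under
$b=0$ the variable $\beta+\bar x$ is centered, and integrating Hoeffding's tail
bound $2e^{-Nt^2/2}$ gives $\E_0(\beta+\bar x)^{2k}\le2\,k!\,(2/N)^k$. Hence
\[
p_1\ge(9k)^{-k},\qquad
\frac{p_0}{p_1}\le2\Big(\frac{9k^2}{2N}\Big)^k\le2\cdot8^{-k}\le e^{-k}.
\]
If the output is $\mu$-GDP, H\"older's inequality applied to $L$ gives
$p_1\le p_0^{1-1/q}e^{(q-1)\mu^2/2}$ for every $q>1$. Substituting the two
bounds above,
\[
\frac{(q-1)\mu^2}2\ge k\Big(1-\frac{1+\log(9k)}q\Big).
\]
The choice $q=2+2\log(9k)$ yields $\mu^2\ge k/(1+2\log(9k))$.
\end{proof}

\paragraph{Scope of the Results.}
Our simulations are exact, as the definition of GDP requires, and the polynomial
growth in Theorem~\ref{thm:window} depends on this. If total variation error
$\eta$ is allowed, a simulator can simply guess $b$ from a sample with
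$\mu^2=O(\log(1/\eta))$. For $B=1$ and $1/n\le\eta\le1/100$, guessing is optimal
up to a constant factor. Indeed, take the table with $c=1/2$ and apply
\eqref{eq:cs} to $f=\frac1n\sum_j\sign Y_j$ to get
$e^{\mu^2}\ge(\frac12-2\eta)^2/(\frac1n+2\eta)$.

A window limits which budgets can affect an answer. It is not a limit on working
space: a simulator that stores the running sum of the $\mu_i^2$ can read one
Brownian path and lose nothing. We do not know the optimal strength for
simulators with a given number of states. We have also not made the simulator of
Theorem~\ref{thm:table} efficient, nor closed the logarithmic gap in
Theorem~\ref{thm:quantum}.

\end{document}
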